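# Latent Supervised Learning for Survival Data with Arbitrary Covariates and Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent supervised learning for survival data seeks a hyperplane that splits a population into two risk groups with proportional hazards. Existing guarantees keep the dimension fixed and restrict both the covariate and the censoring distributions. We construct a sieve in polynomial time over which the maximum partial likelihood estimator is consistent for every covariate distribution, every baseline hazard and every conditionally independent censoring mechanism, provided each group produces some events. With $n$ subjects and $p$ covariates, its misclassification rate is $\sqrt{p/n}$ up to logarithms under a weak scale condition. Without a limit on computation, the minimax rate is shown to be exactly $(p/n)\log(en/p)$. Under the hypergraphic planted clique conjecture, no polynomial-time estimator improves on the exponent $1/2$.

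**Keywords:** Change Plane; Computational Lower Bound; Covariate-Dependent Censoring; Cox Model; Exponential Weights; Minimax Rate; Sieve Estimation.

## 1 Introduction

Latent supervised learning trains a binary classifier when the labels are never seen and only a surrogate outcome carries information about them. The idea is due to Wei and Kosorok (2013a). They later took the surrogate to be a right-censored survival time and gave a consistency theorem for a sieve estimator (Wei and Kosorok, 2013b, Theorem 1). Using a new sieve, we remove that theorem's conditions on the covariate and censoring distributions and allow the dimension to grow.

Those conditions matter in risk stratification. The original sieve rests on sliced inverse regression, so it needs continuous covariates with a linear conditional mean. Clinical covariates such as sex and disease stage are discrete, and laboratory values are often skewed. The theorem also requires that every type of patient can remain uncensored until the end of the study.

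Let $T$ be the lifetime, $C$ the censoring time and $X\in\mathbb R^p$ the covariate vector, with $T$ and $C$ independent given $X$. We observe $n$ independent copies of $(X,Y,\delta)$, where $Y=\min(T,C)<\infty$ and $\delta=1\{T\le C\}$. The hazard of $T$ is

$$h(t\mid x)=\exp\{\beta_0g_0(x)\}\,h_0(t),\qquad g_0(x)=1\{\omega_0^Tx-\gamma_0\ge0\}. \tag{1}$$

Write $\tilde x=(x^T,-1)^T$, and scale $\theta_0=(\omega_0^T,\gamma_0)^T$ to unit length. Let $\mathcal G$ be the class of rules $g_\theta(x)=1\{\theta^T\tilde x\ge0\}$.

The names of the two groups are not identified, since $(g_0,\beta_0,h_0)$ and $(1-g_0,-\beta_0,e^{\beta_0}h_0)$ give the same hazard. Nor do the data reveal the risk of patients whose failures can never be observed. We therefore let $Q$ be the law of $X$ given $\delta=1$, and measure error by

$$d(g)=\min\{Q(g\ne g_0),\,Q(g=g_0)\}. \tag{2}$$

If $P(\delta=1\mid X)$ is bounded away from zero, $d$ is equivalent to the ordinary misclassification rate up to relabeling.

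The main result, Theorem 2, is a finite-sample bound on $d$ for an estimator computable in polynomial time. It gives consistency for every fixed distribution in which both groups produce events. Under a weak scale condition it also gives consistency whenever $p\log^2n=o(n\beta_0^2)$.

### 1.1 Related work

Wei and Kosorok (2018) developed the sliced inverse regression sieve further and established its consistency, without a rate. Pons (2003) had obtained the rate $1/n$ for a threshold in one covariate. Deng et al. (2022) obtained that rate and a limit law for a hyperplane, and Takeishi (2023) came within a logarithm of it by smoothing the partial likelihood. These papers allow additional regression terms, which we do not treat. They keep $p$ fixed and impose regularity conditions on the design. The last two also require the global maximum of a nonconcave function.

For uncensored regression, Kang et al. (2022) study inference on a change plane, and Mukherjee et al. (2021) give minimax rates in growing dimension.

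Polynomial-time methods for arbitrary covariates exist when binary labels are flipped with a constant probability (Blum et al., 1998; Cohen, 1997). Dichotomizing a censored time does not produce such labels, because the flip probability then depends on $x$ through the censoring distribution. When the flip probability varies, the distribution-free guarantee of Diakonikolas et al. (2019) reaches only the largest noise level, which does not imply consistency. Reaching the optimal error is hard under cryptographic assumptions (Diakonikolas et al., 2022). Our main observation is that censored survival data escape this obstacle. The baseline hazard and the censoring distribution can be summarized by two monotone functions of time, and these can be learned along with the hyperplane.

Several ingredients are borrowed. The pair score is that of Gehan (1965). The piecewise linear loss descends from Bylander (1994) and Diakonikolas et al. (2019). Dividing such a loss by a margin appears in Chen et al. (2020), Chandrasekaran et al. (2025) and Diakonikolas and Zarifis (2025). Exponential weighting through log-concave sampling follows Kalai and Vempala (2002), and the Hellinger martingale argument follows van de Geer (1995).

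Our minimax lower bound is modeled on Massart and Nédélec (2006). The closest precedent for the computational lower bound is Diakonikolas et al. (2023), who found a quadratic gap for noisy halfspaces among statistical query and low-degree algorithms. The change of measure in our reduction is of the kind used by Ma and Wu (2015).

### 1.2 Outline

Section 2 constructs the estimator, and Section 3 bounds its error. Section 4 proves the statistical and computational lower bounds. Section 5 applies the results to particular designs, and Section 6 discusses their scope. Two supporting derivations are in the appendices.

## 2 Methodology

We keep the strategy of maximizing the partial likelihood over a data-driven sieve. The sieve is first built as though two calibration functions were known, and their values are then found by successive refinement. Throughout, $n\ge32$ and $1\le p\le n$.

### 2.1 The Estimator

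The log partial likelihood and its profile are

$$L_n(g,\beta)=\frac1n\sum_{i=1}^n\delta_i\Big\{\beta g(X_i)-\log\sum_{j:Y_j\ge Y_i}e^{\beta g(X_j)}\Big\},\qquad M_n(g)=\sup_{\beta\in\mathbb R}L_n(g,\beta).$$

Note that $M_n(g)=M_n(1-g)$. A *sieve estimator* over $\Omega\subset\mathcal G$ is any $\hat g\in\Omega$ with

$$M_n(\hat g)\ge\sup_{g\in\Omega}M_n(g)-2/n. \tag{3}$$

It suffices to search for $\beta$ in $\mathcal B=\{j/n:j\in\mathbb Z,\ |j|\le\lceil2n\log n\rceil\}$. Indeed, $nL_n$ is $n$-Lipschitz in $\beta$, and beyond either end of the grid each of its $n$ terms can rise by at most $\log(1+n\cdot n^{-2})$. Hence

$$M_n(g)\le\max_{\beta\in\mathcal B}L_n(g,\beta)+1/n. \tag{4}$$

### 2.2 The Basic Sieve

Pair a subject $(X,Y,\delta)$ with an independent subject $(X',Y',\delta')$, and record which of them is seen to fail first:

$$D=1\{\delta=1,Y\le Y'\}-1\{\delta'=1,Y'\le Y\}.$$

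Let $F_k(y)=P\{Y\le y,\delta=1,g_0(X)=k\}$. Define the *calibration functions*

$$A_1=|e^{\beta_0}-1|\,F_0,\qquad A_0=|e^{-\beta_0}-1|\,F_1.$$

For a function $a$ of time, write $\bar a(X)=E\{a(Y)\mid X\}$. Appendix A shows that, whatever the censoring distribution,

$$\operatorname{sign}(\beta_0)\,E(D\mid X)=g_0(X)\bar A_1(X)-\{1-g_0(X)\}\bar A_0(X). \tag{5}$$

The strength of the signal may vary arbitrarily with $X$, but $A_k(Y)$ estimates it without bias. No regression on $X$ is needed.

A *pass* runs through $m$ disjoint pairs. Its inputs are two nonnegative functions $a_0,a_1$, a sign $\varsigma$ and a positive integer $s$. Set $\rho=2^{-s}$ and $\eta=\sqrt{ps/m}$. Let $\pi_1$ be uniform on the ball of radius 2 about the origin of $\mathbb R^{p+1}$. For $i=1,\dots,m$, do the following.

1. Draw a Monte Carlo sample from $\pi_i$, of the size given in Appendix B. Let $\hat\mu_i$ be the sample mean of $\theta$, and $\hat\sigma_i$ the sample mean of $|\theta^T\tilde X_i|$.

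2. Output the rule $g_i(x)=1\{\hat\mu_i^T\tilde x+\rho^3\ge0\}$, which belongs to $\mathcal G$.

3. With $z=\theta^T\tilde X_i$ and $z_\pm=\max(\pm z,0)$, set
$$\ell_i(\theta)=1\{\|\tilde X_i\|\le1/\rho\}\,\frac{a_1(Y_i)z_++a_0(Y_i)z_--\varsigma D_iz}{\hat\sigma_i+\rho^3},\qquad d\pi_{i+1}\propto e^{-\eta\ell_i}\,d\pi_i.$$

Each $\ell_i$ is convex. Each $\pi_i$ is therefore log-concave and can be sampled in polynomial time.

### 2.3 Incorporating the unknown calibration

A pass works well when $a_k$ lies slightly below $A_k$. Enumerating all monotone functions to the required accuracy would take more than polynomial time. Instead we estimate $F_k$ using the current rule. The resulting bias is a difference of monotone functions, each bounded by the current error, so a coarse guess of the bias is enough to make progress.

Reserve $n_1=\lceil n/2\rceil$ subjects as a pilot sample, with empirical measure $\mathbb P_{n_1}$. From the rest, form $R=\lceil\log_2n\rceil$ disjoint blocks of $m=\lfloor n/(4R)\rfloor$ pairs. Set

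$$K=\lceil\sqrt{\log n}\rceil,\qquad\xi=\sqrt{(\log n)/n_1}.$$

Take as knots the pilot order statistics of $Y$ with ranks $\lceil jn_1/K\rceil$, $1\le j<K$. Divide $[0,\infty)$ into cells, namely the knots themselves and the remaining intervals. Each such interval has pilot mass at most $1/K$. A *staircase* is a nondecreasing function that is constant on cells and takes values in $\{0,1/K,\dots,1\}$. There are at most $8^K$ staircases.

Start from $\hat g^{(0)}\equiv1$. In round $j=1,\dots,R$, consider every choice of

- a rule $g\in\{\hat g^{(j-1)},1-\hat g^{(j-1)}\}$ and a number $\epsilon\in\{0,1/n_1,\dots,1\}$;
- four staircases $\phi_0,\phi_1,\psi_0,\psi_1$;
- a value $b=l\log(1+1/n)$ with $l$ an integer, $1\le|l|\le n^2$;
- an integer $s$ with $R\le s\le n$.

For each choice, form

$$\tilde F_k(y)=\Big[\mathbb P_{n_1}\{Y\le y,\delta=1,g(X)=k\}+\epsilon\{\phi_k(y)-\psi_k(y)\}-\xi\Big]_+. \tag{6}$$

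Then run a pass on block $j$ with this $s$ and with

$$a_1=|e^b-1|\tilde F_0,\qquad a_0=|e^{-b}-1|\tilde F_1,\qquad\varsigma=\operatorname{sign}(b).$$

Let $\Omega^{(j)}$ collect all the output rules. Let $\hat g^{(j)}$ be a sieve estimator over $\Omega^{(j)}$, computed from the pilot sample.

The final sieve is $\hat\Omega_n=\bigcup_j\Omega^{(j)}$, and the proposed estimator is (3) over $\hat\Omega_n$ on the full sample. The sieve has at most $n^{5+o(1)}$ members, whatever the dimension. Its construction uses no unknown feature of the distribution.

## 3 Consistency

Beyond Model (1) and conditionally independent censoring, we use two assumptions.

**B1** $0<|\beta_0|\le\bar\beta$.

**B2** $P\{\delta=1,g_0(X)=k\}\ge q>0$ for $k=0,1$.

For a fixed distribution, these say only that the groups differ and that each produces events. The estimator does not use $\bar\beta$ or $q$. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on these two numbers. Conditions A1 and A3–A5 of Wei and Kosorok (2013b) are dropped, as is all of their A6 except conditional independence.

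Put $V=p\log(en/p)$. By Sauer's lemma, $\mathcal G$ labels $n$ points in at most $S_n=\sum_{j\le p+1}\binom nj$ ways. Also $\log S_{2n}+\log|\mathcal B|\lesssim V$.

The first theorem shows that the partial likelihood selects nearly the best member of any sieve, however that sieve depends on the data.

**Theorem 1 (Oracle inequality).** *Assume B1–B2. Let $u>0$ and $e_n=(V+u)/n$. There are $c_1,c_2>0$, depending only on $\bar\beta$ and $q$, such that with probability at least $1-e^{-u}$,*

$$c_1\beta_0^2d(g)-c_2e_n\le L_n(g_0,\beta_0)-M_n(g)\le c_2\{\beta_0^2d(g)+e_n\}\quad\text{for all }g\in\mathcal G. \tag{7}$$

*On this event, every sieve estimator over every $\Omega\subset\mathcal G$ satisfies*

$$d(\hat g)\lesssim\inf_{g\in\Omega}d(g)+\frac{p\log(en/p)+u}{n\beta_0^2}. \tag{8}$$

*Proof.* Write $\Lambda_0(t)=\int_0^th_0$, $r=e^{\beta_0g_0(X)}$, $W=\Lambda_0(Y)$ and $U=\min(W,1)$. Given $(X,C)$, the variable $W$ is the minimum of $\Lambda_0(C)$ and an exponential variable of rate $r$. Therefore

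$$P(\delta=1\mid X,C)\asymp E(U\mid X,C)\asymp\min\{\Lambda_0(C),1\}. \tag{9}$$

Given all $(X_i,C_i)$, the processes $N_i(t)=1\{Y_i\le t,\delta_i=1\}$ have intensities $\lambda_i(t)=1\{Y_i\ge t\}r_ih_0(t)$ and no common jumps. For bounded predictable $v_i$, the associated exponential is a nonnegative local martingale. Thus, conditionally,

$$E\exp\Big\{\sum_i\int v_i\,dN_i-\sum_i\int(e^{v_i}-1)\lambda_i\,dt\Big\}\le1. \tag{10}$$

The argument has four parts: 1) sample sums are compared with event probabilities; 2) the likelihood ratio is compared with two compensators; 3) the first compensator is bounded below; 4) the second is bounded above. Since $V\ge1$, constant multiples of the failure probability can be absorbed into the constant in front of $e_n$.

**1)** Let $\mathcal A$ consist of all unions of the four sets $\{g=a,g_0=b\}$, $a,b\in\{0,1\}$, as $g$ ranges over $\mathcal G$.

We use the relative deviation inequality (Boucheron et al., 2005, Theorem 5.1). Suppose a class of events picks out at most $S$ subsets of any $2n$ points. Then, with probability at least $1-e^{-u}$ and uniformly over the class, the true and empirical probabilities are each at most twice the other plus $O\{(\log S+u+1)/n\}$. The events $\{\delta=1,X\in A\}$, $A\in\mathcal A$, satisfy this with $S=16S_{2n}$.

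Conditionally on $(X,C)$, we also have

$$E\exp\{(1-e^{-1})rW-\delta\}\le1,\qquad E\exp(c\delta-U)\le1$$

for a small constant $c>0$. The first inequality is (10) for one subject with $v=-1$. For the second, Cauchy–Schwarz bounds the square of the expectation by $\exp\{(e^{2c}-1)E\delta-(1-e^{-2})EU\}$, and (9) applies.

Multiply these inequalities over the subjects with $X_i\in A$. Apply Markov's inequality and a union bound over at most $16S_n$ index sets. Combined with the relative deviation inequality, this gives, for all $A\in\mathcal A$,

$$P(\delta=1,X\in A)\lesssim\mathbb P_n(U1_A)+e_n,\qquad\mathbb P_n\{(W+\delta)1_A\}\lesssim P(\delta=1,X\in A)+e_n. \tag{11}$$

**2)** Fix $(g,\beta)$ and put $f_i=\beta g(X_i)-\beta_0g_0(X_i)$. While the risk set is nonempty, let

$$v_i(t)=f_i-\log\frac{\sum_{j:Y_j\ge t}r_je^{f_j}}{\sum_{j:Y_j\ge t}r_j}.$$

Then $\sum_i\lambda_i(e^{v_i}-1)=0$, and

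$$\mathcal L(g,\beta):=n\{L_n(g,\beta)-L_n(g_0,\beta_0)\}=\sum_i\int v_i\,dN_i.$$

Define

$$H=\sum_i\int(e^{v_i/2}-1)^2\lambda_i\,dt,\qquad H'=\sum_i\int(e^{v_i}+e^{-v_i}-2)\lambda_i\,dt.$$

Applying (10) to $v$, $v/2$ and $-v$ yields

$$Ee^{\mathcal L}\le1,\qquad Ee^{(\mathcal L+H)/2}\le1,\qquad Ee^{-\mathcal L-H'}\le1. \tag{12}$$

A union bound over labelings and grid points now gives

$$\mathcal L(g,\beta)\le-H(g,\beta)+O(ne_n),\qquad\mathcal L(g',\beta_0)\ge-H'(g',\beta_0)-O(ne_n) \tag{13}$$

for all $g\in\mathcal G$, $\beta\in\mathcal B$ and $g'\in\{g,1-g\}$.

**3)** We have $(e^{v/2}-1)^2\gtrsim\min(v^2,1)$ and $v_i-v_j=f_i-f_j$. Averaging over pairs in each risk set gives

$$H\gtrsim\frac1n\sum_{i,j}\min(W_i,W_j)\min\{(f_i-f_j)^2,1\}\ge\frac1n\sum_{i,j}U_iU_j\min\{(f_i-f_j)^2,1\}.$$

Take $A=\{g=g_0\}$ if $|\beta|\ge|\beta_0|/2$, and $A=\{g_0=1\}$ otherwise. Suppose $X_i\in A$ and $X_j\notin A$. In the first case $|f_i-f_j|$ equals $|\beta|$ or $|\beta_0|$. In the second it is at least $|\beta_0|-|\beta|$. Either way it is at least $|\beta_0|/2$, so

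$$H\gtrsim n\beta_0^2\,\mathbb P_n(U1_A)\,\mathbb P_n(U1_{A^c}).$$

In both cases, B2 and (11) give

$$d(g)\lesssim P(\delta=1,X\in A)\,P(\delta=1,X\notin A)\lesssim\mathbb P_n(U1_A)\,\mathbb P_n(U1_{A^c})+e_n.$$

Together with (4) and (13), this proves the left side of (7).

**4)** Choose $g'\in\{g,1-g\}$ so that $A=\{g'\ne g_0\}$ has $Q(A)=d(g)$, and take $\beta=\beta_0$. Then $|f_i|=|\beta_0|1_A(X_i)$. The logarithm in $v_i(t)$ is $O(|\beta_0|)$ times the fraction of the risk-set weight that lies in $A$. Hence

$$\sum_i\lambda_iv_i^2\lesssim\beta_0^2\sum_i\lambda_i1_A(X_i).$$

As $|v_i|\le2\bar\beta$, it follows that $H'\lesssim n\beta_0^2\mathbb P_n(W1_A)$. The right side of (7) follows from (11), (13) and $M_n(g)\ge L_n(g',\beta_0)$.

Finally, (3) and (7) imply (8). □

The error of the computable sieve involves one more quantity,

$$\zeta(\rho)=P(\|\tilde X\|>1/\rho)+P(-\rho<\theta_0^T\tilde X<0).$$

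For every distribution, $\zeta(\rho)$ decreases to zero as $\rho\downarrow0$, even if the hyperplane itself carries mass. The bound below pays only a logarithm for taking $\rho$ small.

**Theorem 2 (Consistency).** *The sieve estimator $\hat g$ over $\hat\Omega_n$ is computable in randomized polynomial time, with an exponent that does not depend on $p$. Under B1–B2, for every $0<\rho\le1/n$,*

$$E\,d(\hat g)\lesssim\frac1{|\beta_0|}\sqrt{\frac{p\,\log n\,\log(1/\rho)}{n}}+\zeta(\rho). \tag{14}$$

*In particular, $E\,d(\hat g)\to0$ for every fixed distribution satisfying B1–B2.*

*For such a distribution, suppose also that $\theta_0$ is the only unit vector $\theta$ with $\{2g_0(X)-1\}\theta^T\tilde X\ge0$ $Q$-almost surely. Then the unit coefficient vector $\hat\theta$ of $\hat g$ satisfies $\min_\pm\|\hat\theta\pm\theta_0\|\to0$ in probability.*

*Proof.* The running time is treated in Appendix B. Put $s=\lceil\log_2(1/\rho)\rceil$ and replace $\rho$ by $2^{-s}$. Let $\eta=\sqrt{ps/m}$ and $\kappa=\eta/|\beta_0|+\zeta(\rho)$. We must show that $E\,d(\hat g)\lesssim\kappa$.

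Since $d\le1$, we may assume that $n$ exceeds a large constant and that $\kappa$ is below a small one. Then $\eta$ is small, $R\le s\le n$, $p\le n_1$ and $|\beta_0|\ge1/n$. Moreover,

$$\frac1{n|\beta_0|}+\xi+\frac{V}{n\beta_0^2}\lesssim\kappa.$$

We show that 1) the Monte Carlo error may be ignored; 2) a pass with good inputs produces a good rule; 3) each round includes good inputs; and 4) the error contracts from round to round.

**1)** Let $\mu_i=\int\theta\,d\pi_i$ and $\sigma_i(v)=\int|\theta^Tv|\,d\pi_i$. By the lemma of Borell (1974), there is an absolute constant $c_0$ such that every log-concave probability density, and in particular $\pi_i$, satisfies

$$\int\exp\Big\{\frac{|\theta^Tv|}{c_0\sigma_i(v)}\Big\}\,d\pi_i\le2\qquad(v\ne0). \tag{15}$$

Appendix B shows that, outside an event of probability $O(1/n)$, every step of every pass satisfies

$$|(\hat\mu_i-\mu_i)^Tv|\le\tfrac12\sigma_i(v)\ \text{ for all }v,\qquad|\hat\sigma_i-\sigma_i(\tilde X_i)|\le\tfrac12\sigma_i(\tilde X_i). \tag{16}$$

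For the analysis, replace any estimate that violates its inequality in (16) by the exact value. This changes $E\,d(\hat g)$ by $O(1/n)$. After the replacement, $\hat\mu_i$ is still independent of pair $i$, and $\hat\sigma_i$ depends on that pair only through $X_i$.

**2a)** Condition on the pilot sample and the earlier rounds. Consider a pass with the above $s$, with $\varsigma=\operatorname{sign}(\beta_0)$, and with $0\le a_k\le A_k$ pointwise. Define its slack as

$$\Delta=E(A_0-a_0+A_1-a_1)(Y).$$

Let $\nu$ be uniform on the ball of radius $\rho^5$ about $\theta_0$, and let $I_i=\mathrm{KL}(\nu\|\pi_i)$. Then $I_1=(p+1)\log(2/\rho^5)\lesssim\eta^2m$. By (16), $|\ell_i|\lesssim|z|/\sigma_i(\tilde X_i)$. As $\eta$ is small, (15) gives

$$I_{i+1}-I_i=\eta\int\ell_i\,d\nu+\log\int e^{-\eta\ell_i}d\pi_i\le\eta\int\ell_i\,d\nu-\eta\int\ell_i\,d\pi_i+O(\eta^2). \tag{17}$$

Let $w(\theta)=z_-$ if $g_0(X_i)=1$, and $w(\theta)=z_+$ otherwise. Write $\bar A=\bar A_0+\bar A_1$. Condition on the past, the Monte Carlo draws and $X_i$. By (5), the numerator of $\ell_i(\theta)$ has conditional mean

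$$\bar A\,w(\theta)-(\bar A_1-\bar a_1)z_+-(\bar A_0-\bar a_0)z_-, \tag{18}$$

where the barred functions are evaluated at $X_i$.

We have $w(\theta_0)=0$. When $\|\tilde X_i\|\le1/\rho$, it follows that $w\le\rho^4$ on the support of $\nu$. The last two terms of (18) are nonpositive. Hence the conditional mean of $\int\ell_i\,d\nu$ is at most $O(\rho)$.

Under $\pi_i$, those two terms lower the conditional mean loss by at most $2(\bar A-\bar a_0-\bar a_1)$, by (16). Define

$$\Gamma_i=1\{\|\tilde X_i\|\le1/\rho\}\,\bar A(X_i)\,\frac{\int w\,d\pi_i}{\hat\sigma_i+\rho^3}\ge0.$$

Taking expectations in (17) and using $\rho\le\eta$ gives

$$EI_{i+1}\le EI_i-\eta E\Gamma_i+O\{\eta(\Delta+\eta)\}.$$

Summing, and using $I_{m+1}\ge0$, we obtain

$$\frac1m\sum_{i=1}^mE\Gamma_i\lesssim\Delta+\eta,\qquad\max_iEI_i\lesssim n. \tag{19}$$

**2b)** Suppose $g_i(X_i)\ne g_0(X_i)$, and that neither event in the definition of $\zeta(\rho)$ occurs at $X_i$. Write $\sigma=\sigma_i(\tilde X_i)$. Using (16) and $\int z_\pm\,d\pi_i=(\sigma\pm\mu_i^T\tilde X_i)/2$, we distinguish three cases.

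- If $g_0(X_i)=1$, then $\int w\,d\pi_i\ge\sigma/4+\rho^3/2\ge(\hat\sigma_i+\rho^3)/6$.

- If $g_0(X_i)=0$ and $\sigma\ge4\rho^3$, then $\int w\,d\pi_i\ge\sigma/4-\rho^3/2\ge(\hat\sigma_i+\rho^3)/14$.

- If $g_0(X_i)=0$ and $\sigma<4\rho^3$, then $\int|z|\,d\nu\ge|\theta_0^T\tilde X_i|\ge\rho$. Apply the entropy inequality $\int f\,d\nu\le I_i+\log\int e^f\,d\pi_i$ to $f=|z|/(c_0\sigma)$. With (15) it gives $I_i+\log2\ge n^2/(4c_0)$. By (19) and Markov's inequality, this case has probability $O(1/n)$.

Since $\bar A\lesssim|\beta_0|$, we conclude that

$$E\big[\bar A(X_i)1\{g_i(X_i)\ne g_0(X_i)\}\big]\le14E\Gamma_i+O\big(|\beta_0|\{\zeta(\rho)+1/n\}\big).$$

Appendix A shows that $\bar A(X)\gtrsim|\beta_0|P(\delta=1\mid X)$. As $g_i$ is independent of $X_i$, (19) gives

$$E\min_{i\le m}d(g_i)\lesssim\Delta/|\beta_0|+\kappa. \tag{20}$$

**3)** Let $\mathcal E$ be the following event concerning the pilot sample.

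- The bounds (8) and (11) hold with $u=\log n$.
- The distribution function of $Y$ and the functions $F_0,F_1$ are uniformly within $\xi$ of their empirical versions.

By Theorem 1 and the Dvoretzky–Kiefer–Wolfowitz inequality, $P(\mathcal E^c)\lesssim1/n$.

On $\mathcal E$, any nondecreasing $G:[0,\infty)\to[0,1]$ lies between two staircases $G^-\le G\le G^+$ with

$$E(G^+-G^-)(Y)\le3/K+2\xi. \tag{21}$$

To construct them, round the infimum of $G$ on each cell down and its supremum up. Rounding costs at most $2/K$. The oscillations of $G$ vanish on the knots and sum to at most 1, while each remaining cell has probability at most $1/K+2\xi$.

In round $j$, choose $g\in\{\hat g^{(j-1)},1-\hat g^{(j-1)}\}$ with $Q(g\ne g_0)=d(\hat g^{(j-1)})$, and take $\epsilon=\mathbb P_{n_1}(\delta=1,g\ne g_0)$. By (11), $\epsilon\lesssim d(\hat g^{(j-1)})+V/n$. Define nondecreasing functions $G_k$ with values in $[0,1]$ by

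$$\epsilon G_k(y)=\mathbb P_{n_1}(Y\le y,\delta=1,g_0=k,g\ne k),$$

with $G_k=0$ if $\epsilon=0$. Then

$$\mathbb P_{n_1}(Y\le y,\delta=1,g_0=k)=\mathbb P_{n_1}(Y\le y,\delta=1,g=k)+\epsilon\{G_k(y)-G_{1-k}(y)\}.$$

Take $\phi_k=G_k^-$ and $\psi_k=G_{1-k}^+$ in (6). On $\mathcal E$ this gives $0\le\tilde F_k\le F_k$, and (21) gives $E(F_k-\tilde F_k)(Y)\lesssim\xi+\epsilon/K$.

Finally, choose $b$ with the sign of $\beta_0$ and $|\beta_0|-1/n\le|b|\le|\beta_0|$. The resulting inputs satisfy the conditions of part 2a, with

$$\Delta\lesssim1/n+|\beta_0|(\xi+\epsilon/K). \tag{22}$$

They are among the inputs enumerated in round $j$, and they do not depend on block $j$.

**4)** Combining (20), (22) and the pilot version of (8),

$$E\{d(\hat g^{(j)})1_{\mathcal E}\}\le\frac{c_3}{K}\,E\{d(\hat g^{(j-1)})1_{\mathcal E}\}+c_3\kappa,$$

where $c_3$ depends only on $\bar\beta$ and $q$. As $n$ is large, $K\ge2c_3$. Thus

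$$E\,d(\hat g^{(R)})\lesssim2^{-R}+\kappa+1/n\lesssim\kappa.$$

Because $\hat g^{(R)}\in\hat\Omega_n$, applying (8) to the full sample with $u=\log n$ proves (14). Taking $\rho=1/n$ gives consistency.

For the last assertion, let $\theta_j$ be unit vectors with $d(g_{\theta_j})\to0$. After changes of sign, $Q\{(2g_0-1)\theta_j^T\tilde X<0\}\to0$. By Fatou's lemma, any limit point $\theta$ has $Q\{(2g_0-1)\theta^T\tilde X<0\}=0$, so $\theta=\theta_0$. Compactness of the sphere completes the proof. □

## 4 Lower bounds

Let $\mathcal P_{n,p}(b)$ be the set of distributions in Model (1) that have $|\beta_0|=b$, satisfy B2 with $q=1/4$, and have $\zeta(n^{-3})=0$. Uniformly over this class, Theorem 1 with $\Omega=\mathcal G$ and Theorem 2 give expected errors of order at most

$$\frac{p\log(en/p)}{nb^2}\qquad\text{and}\qquad\frac{\log n}{b}\sqrt{\frac pn},$$

respectively. For fixed $b$, we show that the first bound is optimal up to a constant. The second has, conditionally, the best exponent available in polynomial time. Competing estimators need not return hyperplanes.

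Both constructions place mass $1/4$ on each of two uncensored *anchor* points $\pm\mathbf e_p$, where $\mathbf e_p$ is the last coordinate vector. They have $g_0(\mathbf e_p)=1$ and $g_0(-\mathbf e_p)=0$, which ensures B2. Relabel any estimate so that $\hat g(\mathbf e_p)=1$. If $d(\hat g)<1/4$, this labeling attains the minimum in (2). Hence in all cases

$$Q(\hat g\ne g_0)\le4d(\hat g). \tag{23}$$

**Theorem 3 (Minimax rate).** *Let $3\le p\le n$ and $0<b\le\bar\beta$, and let $n$ exceed a constant depending on $\bar\beta$. Then*

$$\inf_{\hat g}\sup_{\mathcal P_{n,p}(b)}E\,d(\hat g)\gtrsim\min\Big\{1,\ \frac{p}{nb^2}\log\Big(e+\frac{nb^2}p\Big)\Big\}.$$

*Proof.* Take $h_0=1$, $\beta_0=b$ and no censoring. Let $L=\lfloor(p-1)/2\rfloor$. In each of $L$ disjoint coordinate planes orthogonal to $\mathbf e_p$, place a regular $M$-gon on the unit circle. Give every vertex mass $1/(2LM)$.

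Choose one vertex of each polygon independently and uniformly. Let $\omega_0$ be the sum of the chosen vertices and $\mathbf e_p$, and let $\gamma_0=\cos^2(\pi/M)$, before normalization. Group 1 then consists of $\mathbf e_p$ and the chosen vertices.

Put $t=nb^2/p$. Changing one chosen vertex alters the hazard at two points. The Kullback–Leibler divergence between the two sample laws is therefore at most $c_4t/M$, where $c_4$ depends only on $\bar\beta$.

Let $M$ be the smallest integer with $M\ge16$ and $M\log M\ge4c_4t$. For large $n$ we have $M\le n$. Every support point then has $|\theta_0^T\tilde x|\ge\sin^2(\pi/M)/\sqrt{p+2}\ge n^{-3}$, so these distributions lie in $\mathcal P_{n,p}(b)$.

By Fano's inequality, even with the other choices revealed, any guess of a given chosen vertex errs with probability at least

$$1-\frac{c_4t/M+\log2}{\log M}\ge\frac12.$$

A rule that classifies a whole polygon correctly identifies its chosen vertex. Thus $EQ(\hat g\ne g_0)\ge1/(4M)$. Now apply (23) and $1/M\gtrsim\min\{1,t^{-1}\log(e+t)\}$. □

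The computational bound uses the following hypothesis. It is a weak form of the hypergraphic planted clique conjecture (Luo and Zhang, 2020, Conjecture 1).

**HPC** Fix $k\ge3$ and $\alpha\in(0,1/2)$. Form a hypergraph on $N$ vertices by including each $k$-subset independently with probability $1/2$. Under the alternative, also include all $k$-subsets of a uniformly chosen set of $\lfloor N^\alpha\rfloor$ vertices. No randomized polynomial-time test distinguishes the two with both error probabilities tending to zero.

**Theorem 4 (Computational limit).** *Assume HPC. Fix rational numbers $b>0$, $a\in(0,1)$ and $\varepsilon\in(0,1/2)$, and let $p=\lfloor n^a\rfloor$. No polynomial-time estimator whose output rule can be evaluated in polynomial time satisfies*

$$\sup_{\mathcal P_{n,p}(b)}E\,d(\hat g)\le(p/n)^{1/2+\varepsilon}\quad\text{for all large }n.$$

*Proof.* Suppose such an estimator exists. We 1) define a family of survival distributions, 2) simulate it from a hypergraph, and 3) recover the clique. Constants here may depend on $a$, $b$ and $\varepsilon$.

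**1)** Fix an integer $k>1+2/\varepsilon$ with $a(k-1)/(1-a)\ge2$. Given $N$, set

$$n=\lceil N^{(k-1)/(1-a)}\rceil,\quad L=\lfloor(p-1)/N\rfloor,\quad M=\lfloor N^{(1-\varepsilon)/2}\rfloor,\quad J=\lceil\log n\rceil.$$

Then $n/p\asymp N^{k-1}$ and $n\asymp LN^k$.

Split the first $LN$ coordinates into $L$ blocks of size $N$. With probability $1/2$, $X$ is an anchor. Otherwise $X$ is the indicator vector of a uniform $k$-subset of a uniform block, and $C=1/(2J)$.

In each block $l$, independently choose a uniform $M$-subset $Z_l$. Set $\omega_0=\sum_l1_{Z_l}+k\mathbf e_p$, $\gamma_0=k-1/2$, $h_0=1$ and $\beta_0=-b$. A point of block $l$ is in group 1 exactly when its subset lies in $Z_l$. Every support point has normalized margin at least $(2\sqrt{p+2k^2})^{-1}$, so the distribution lies in $\mathcal P_{n,p}(b)$ for large $N$.

**2)** Let $P_0$ and $P_1$ be the laws of $(Y,\delta)$ at a non-anchor point in groups 0 and 1. Then

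$$\frac{dP_1}{dP_0}=\exp\{-b\delta+(1-e^{-b})Y\}\le e^{1/(2J)}.$$

Hence $2P_0^{\otimes j}-P_1^{\otimes j}$ is a probability law for every $j\le J$. It can be sampled by rejection from $P_0^{\otimes j}$, with acceptance probability $1/2$.

Given a hypergraph, identify its vertices with a uniformly chosen block $l^*$. Draw $X_1,\dots,X_n$, and stop if some non-anchor point occurs more than $J$ times. There are $O(n)$ such points, each with expected count $O(1)$. So this happens with probability at most $n\,O(1)^J/J!=o(1)$.

Outside block $l^*$, draw the sets $Z_l$ and the outcomes from the model. For a point of block $l^*$ that occurs $j$ times, draw its outcomes from $P_1^{\otimes j}$ if its subset is a hyperedge, and from $2P_0^{\otimes j}-P_1^{\otimes j}$ otherwise.

Suppose a clique of size $M$ was planted, and call it $Z_{l^*}$. Points inside it receive $P_1^{\otimes j}$. The others independently receive an equal mixture of the two laws, which is $P_0^{\otimes j}$. Up to $o(1)$ in total variation, the data and the sets $Z_l$ therefore follow the law in part 1, with $l^*$ independent of them. Truncating the rejection sampler and using polynomially many digits adds only $o(1)$ more.

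**3)** Each non-anchor point has $Q$-mass $\gtrsim1/(JLN^k)$. Under the law in part 1, (23) bounds the expected number of misclassified points in block $l^*$ by

$$O\{JN^k(p/n)^{1/2+\varepsilon}\}=O\{JN^{1+(k-1)(1/2-\varepsilon)}\}=o(M^{k-1}),$$

because $(k-1)\varepsilon>2$.

Select the vertices that belong to more than $\frac12\binom{M-1}{k-1}$ subsets labeled 1 by $\hat g$. With probability tending to one, the selected set is exactly $Z_{l^*}$. Report a planted clique if the selected set is a clique of size $M$.

Without planting, such a clique exists with probability at most $N^M2^{-\binom Mk}\to0$. This polynomial-time test contradicts HPC. □

## 5 Examples

### 5.1 Continuous covariates

Suppose $E\|\tilde X\|^{1/2}\le n$, and that $\theta_0^T\tilde X$ has a density bounded by $n$ on $(-1/n,0)$. Markov's inequality gives $\zeta(n^{-4})\le2/n$. Under B1–B2, therefore,

$$E\,d(\hat g)\lesssim\frac{\log n}{|\beta_0|}\sqrt{\frac pn}.$$

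This covers skewed, multimodal and Cauchy-tailed designs. It also covers the exponential censoring with a nonlinear covariate-dependent rate that Wei and Kosorok (2013b) simulate, although that mechanism violates their A6.

The identification condition in Theorem 2 holds whenever the support of $Q$ contains an open ball centered on the true hyperplane.

### 5.2 Discrete covariates

Suppose the covariates are integers of absolute value at most $n$. Suppose also that the true rule has integer weights and intercept bounded by $w^*$. Then $\zeta\{1/(n^2w^*)\}=0$, so

$$E\,d(\hat g)\lesssim\frac1{|\beta_0|}\sqrt{\frac{p\log n\,\log(nw^*)}n}$$

for every joint distribution satisfying B1–B2. Here the partition is recovered even though the coefficients need not be identified.

## 6 Discussion

The two risk groups can be recovered in polynomial time without modeling the covariates, the baseline hazard or the censoring. For a fixed hazard ratio, Theorems 1 and 3 identify the distribution-free minimax rate as $(p/n)\log(en/p)$. Uniform consistency is thus possible exactly when $p/n\to0$. The rate $1/n$ of Deng et al. (2022) is smaller by a logarithm for regular designs of fixed dimension, and Theorem 3 shows that the logarithm is unavoidable without regularity.

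The proof of Theorem 1 also gives finite-sample inference. By (4), the first inequality in (12) and a union bound, the set

$$\Big\{g\in\mathcal G:\ n\big(\sup_{\mathcal G}M_n-M_n(g)\big)\le1+\log(S_n|\mathcal B|/\alpha)\Big\}$$

contains $g_0$ with probability at least $1-\alpha$. By (7), with probability at least $1-\alpha$ all its members satisfy $d(g)\lesssim\{V+\log(1/\alpha)\}/(n\beta_0^2)$.

Some limitations remain. Theorem 4 rests on an unproved conjecture, whereas Theorems 1–3 are unconditional. We have not determined whether the dependence on $\rho$ in (14) is necessary. The constants and the degree of the polynomial running time are large, and no numerical study is reported, so a practical version of the sieve is left open.

## A The conditional mean of the pair score

Let $y_k(t)=P\{Y\ge t,g_0(X)=k\}$ and $F=F_0+F_1$. The compensator formula gives $dF_k=e^{k\beta_0}y_k\,d\Lambda_0$. Since the partner is independent of the subject,

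$$P(\delta=1,Y\le Y'\mid X)=e^{\beta_0g_0(X)}E\Big\{\int_0^Y(y_0+y_1)\,d\Lambda_0\,\Big|\,X\Big\}=e^{\beta_0g_0(X)}\{\bar F_0(X)+e^{-\beta_0}\bar F_1(X)\}.$$

Similarly,

$$P(\delta'=1,Y'\le Y\mid X)=\bar F_0(X)+\bar F_1(X).$$

The difference is $(e^{\beta_0}-1)\bar F_0(X)$ when $g_0(X)=1$, and $(e^{-\beta_0}-1)\bar F_1(X)$ when $g_0(X)=0$. This proves (5).

Next, by (9) and B2,

$$F(y)=P\{T\le\min(y,C)\}\gtrsim E\min\{\Lambda_0(y),\Lambda_0(C),1\}\ge\min\{\Lambda_0(y),1\}\,E\min\{\Lambda_0(C),1\}\gtrsim\min\{\Lambda_0(y),1\}.$$

Under B1, $|e^{\pm\beta_0}-1|\asymp|\beta_0|$. A second use of (9) gives

$$\bar A(X)\gtrsim|\beta_0|\bar F(X)\gtrsim|\beta_0|E(U\mid X)\gtrsim|\beta_0|P(\delta=1\mid X).$$

## B Computation

Running time counts bit operations. An algorithm receives the event indicators and the ranks of the $Y_i$, and pays for each digit of the data that it reads. Polynomial time means time polynomial in $n$ and in the encoding length of rational covariates. Our estimator uses the $Y_i$ only through their ranks.

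We use the following consequence of Lovász and Vempala (2007). Let $\Phi$ be an efficiently evaluable convex function on the ball of radius 2 in $\mathbb R^{p+1}$, with Lipschitz constant at most $\lambda\ge2$. Then one can sample within total variation distance $\alpha$ of the density proportional to $e^{-\Phi}$, in time polynomial in $p$, $\log\lambda$ and $1/\alpha$. The ellipsoid method supplies a starting point with nearly maximal density.

For $\pi_i$, the function $\Phi=\eta\sum_{j<i}\ell_j$ is convex and piecewise linear. It has $\log\lambda=O(n)$, because $a_k\le2e^n$ and $\rho\ge2^{-n}$.

Let $N_*\le n^{5+o(1)}$ be a deterministic bound on the total number of steps in all passes. At each step take $N_{\rm mc}=npN_*$ independent draws, each with total variation error at most $1/(nN_*N_{\rm mc})$. They can all be coupled to exact draws with probability at least $1-1/n$.

Put $\Sigma_i=\int\theta\theta^T\,d\pi_i$. By (15), $v^T\Sigma_iv\lesssim\sigma_i(v)^2$. For exact draws,

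$$E\|\Sigma_i^{-1/2}(\hat\mu_i-\mu_i)\|^2\le\frac{p+1}{N_{\rm mc}},\qquad E\Big\{\frac{\hat\sigma_i}{\sigma_i(\tilde X_i)}-1\Big\}^2\lesssim\frac1{N_{\rm mc}}.$$

By Markov's inequality, (16) fails at a given step with probability $O(p/N_{\rm mc})$. It therefore fails at some step with probability $O(1/n)$.

The Lipschitz bound also shows that the density of $\pi_i$ is at most $e(4\lambda)^{p+1}$ times the uniform density. Hence $\sigma_i(v)\ge e^{-O(n^2)}\|v\|$, and polynomially many digits suffice for (16). Rounding $\eta$ and $\xi$ up to rationals at most twice as large changes only constants.

Finally, by (4), each selection (3) can be made by evaluating $L_n$ to within $1/(2n)$ on a grid of polynomial size. The whole procedure thus runs in polynomial time.
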